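# Limits of Lower Bounding Procedures for a Car-Like Robot Visiting Ordered Waypoints with Field of View Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the lower bounds that certify a Reeds-Shepp path through $n$ ordered waypoints with field of view constraints. With $k$ sectors per waypoint and turning radius $\rho$, the relaxation of Rathinam, Manyam and Zhang is within $O(n\rho/k)$ of the optimum. We consider all Lagrangian relaxations that use $k$ functions of the heading at each waypoint, chosen from its field of view alone. Each of them has an instance with gap at least $n\rho k^{-1-\varepsilon}$, for any $\varepsilon>0$, once $k$ is large and $n\ge C_\varepsilon\log k$. For fixed $n\geq3$, the best worst-case gap has order exactly $k^{-3/2}$. The hard instances use close waypoints and narrow fields of view. A gap of $O(n\rho/k^2)$ is attainable when consecutive waypoints are at least $9\rho$ apart.

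## I. Introduction

Consider a Reeds-Shepp vehicle [2] that must visit $n$ waypoints in a given order, with its heading at each waypoint confined to an interval, the field of view. Rathinam, Manyam and Zhang [1] divide each field of view into $k$ sectors and let the heading jump within a sector at no cost. This yields a lower bound $Cost_{lb}$. Their algorithm $Approx$ returns a path that exceeds it by at most $3\rho$ times the sum of the sector widths.

The sector relaxation was introduced for the Dubins vehicle by Manyam and Rathinam [4], and Faigl *et al.* [5] refine the sectors adaptively. Goaoc *et al.* [6] reduce the Dubins problem with well-separated waypoints to a family of convex programs.

Sectors amount to piecewise constant Lagrange multipliers, so one may hope to do better with splines, trigonometric polynomials or other functions. Such relaxations were proposed for continuous graphical models by Fix and Agarwal [7]. Bauermeister *et al.* [8] bound the gap from above for piecewise polynomials, and Korda *et al.* [9] do so for sparse sums of squares. We know of no earlier lower bound on the gap, for a Reeds-Shepp or Dubins vehicle, that covers every choice of functions.

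Our construction repeatedly doubles the number of competing paths. This idea is due to Canny and Reif [10], and Reif and Wang [11] used it for curvature-constrained paths among obstacles. Here the doubling must be done without obstacles, using a bounded number of waypoints per step, and with lengths that agree to any prescribed order. We also use a standard projection argument (see Barron [12]) and Milnor's method of counting critical points [15].

### A. Contributions

- For multipliers chosen from the field of view alone, every relaxation has worst-case gap at least $n\rho k^{-1-\varepsilon}$ when $k$ is large and $n\ge C_\varepsilon\log k$ (Section V). The rate in [1] is therefore optimal in this class up to a factor $k^{o(1)}$.
- For fixed $n\ge 3$, the best gap in this class has order $k^{-3/2}$, with a constant at most exponential in $n$ (Section VI). No subexponential dependence on $n$ permits an exponent better than $1$.
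- Two elementary results complete the picture (Section VI). The sharp constant for sectors is $1$ rather than $3$, even for adaptive sectors. A spacing of $9\rho$ permits a gap of $O(n\rho/k^2)$.

## II. Review of Known Results

All proofs take $\rho=1$. Identify the plane with $\mathbb C$. Let $d_p(\theta,\theta')$ be the Reeds-Shepp distance from $(0,\theta)$ to $(p,\theta')$.

**Fact 1** ([2], [3]). The distance $d_p$ is the minimum time for the system $\dot z=ue^{\mathrm i\theta}$, $|u|\le1$, $|\dot\theta|\le1$. It is continuous in $(p,\theta,\theta')$. It is attained by a path with at most four unit-radius arcs and at most one straight segment.

Consequently, $d_0$ is the angular distance, $d_{-p}=d_p\ge d_0$, and $d_p$ is 1-Lipschitz in each heading. Rotating, reflecting or reversing a path preserves its length.

**Fact 2** (Kashin [13]; see also Gluskin [14]). Let $\mathcal K$ be the class of Lipschitz functions on $[0,1]$ whose derivative has total variation at most 1. For $k\ge2$,
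$$\inf_{\dim F\le k}\ \sup_{f\in\mathcal K}\ \operatorname{dist}_\infty(f,F)\asymp k^{-3/2}.$$

This is the Kolmogorov width of the Sobolev class $W_1^2$. By mollification, it does not matter whether $F$ consists of bounded measurable functions or of continuous ones.

## III. Problem Statement

Waypoint $i$ has position $p_i$, and its field of view is a closed arc $I_i$. The part of a path between consecutive waypoints is a *leg*. With $d_i=d_{p_{i+1}-p_i}$, the optimum is
$$Opt=\min_{\theta_i\in I_i}\sum_{i=1}^{n-1}d_i(\theta_i,\theta_{i+1}).$$

A *$k$-scheme* $\mathcal F$ assigns to every arc $I$ a linear space $\mathcal F(I)$ of bounded Borel functions on $I$, of dimension at most $k$. Its lower bound is
$$LB_{\mathcal F}=\sup_{f_i\in\mathcal F(I_i)}\ \sum_{i=1}^{n-1}\ \inf_{\theta\in I_i,\ \theta'\in I_{i+1}}\big[f_i(\theta)+d_i(\theta,\theta')-f_{i+1}(\theta')\big],\tag{1}$$
where $f_1=f_n=0$. The multipliers cancel along any feasible path, so $LB_{\mathcal F}\le Opt$.

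For step functions on the sectors, (1) equals $Cost_{lb}$. Cancellation along an optimal sequence of sectors gives one inequality. Taking the shortest-path labels as the $f_i$ gives the other.

The objective is to estimate
$$G(n,k)=\inf_{\mathcal F}\ \sup_{\text{instances with }n\text{ waypoints}}(Opt-LB_{\mathcal F}).$$
Some restriction on what the spaces may depend on is necessary. If they could depend on the whole instance, the optimal cost-to-arrive functions would close the gap with $k=1$.

A waypoint is *pinned* if its field of view is one heading. A *block* is an instance with pinned ends and a marked intermediate waypoint, whose field of view we call $I$. Let $V(\theta)$ and $W(\theta)$ be the optimal lengths before and after the marked waypoint when the heading there is $\theta$. Put
$$D(f)=\min_I(V+W)-\inf_I(V-f)-\inf_I(W+f).$$

**Lemma 1.** *Suppose a block with $\ell$ waypoints has $D(f)\ge D_0$ for all $f\in\mathcal F(I)$. Then for every $n\ge\ell$, some instance with $n$ waypoints has $Opt-LB_{\mathcal F}\ge\lfloor n/\ell\rfloor D_0$.*

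*Proof.* Concatenate $\lfloor n/\ell\rfloor$ copies of the block and pad with pinned waypoints. Each copy contributes $\min(V+W)$ to $Opt$. It contributes at most $\inf(V-f)+\inf(W+f)$ to (1), apart from multiplier values at pinned headings. These values cancel, and the connecting legs contribute equally to both quantities. ∎

This upper estimate of (1) remains valid if the pinned headings are widened to short intervals, while $Opt$ changes arbitrarily little. Small changes of position change both quantities arbitrarily little. Our lower bounds on $G$ therefore also hold for distinct waypoints with fields of view of positive width.

## IV. Two-Arc Paths Between Two Waypoints

A triple $(\theta,\gamma,\theta')$ describes a path of two arcs whose heading moves from $\theta$ to $\gamma$ and then to $\theta'$. Its signed arcs are $\alpha=\gamma-\theta$ and $\beta=\theta'-\gamma$. The path has a cusp (type $C|C$) if $\alpha\beta>0$, and an inflection (type $CC$) if $\alpha\beta<0$. Its length is $|\alpha|+|\beta|$. Depending on the initial gear, its displacement is
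$$p=\pm\mathrm i\,(e^{\mathrm i\theta}+e^{\mathrm i\theta'}-2e^{\mathrm i\gamma}).\tag2$$

Fix $p$ and suppose $\sin\beta\ne0$. Then (2) determines $\gamma$ and $\theta'$ locally as analytic functions of $\theta$. We call this family a *branch*. Along it,
$$\sin\beta\,d\theta'=\sin\alpha\,d\theta,\qquad 2\,d\gamma=\cos\alpha\,d\theta+\cos\beta\,d\theta'.\tag3$$

The first lemma shows that leaving a branch has a first-order cost.

**Lemma 2.** *Suppose one of the following holds:*

*(a) $\alpha\beta>0$, $|\alpha|+|\beta|<\pi$, and $\sin|\beta|\ge\frac34\sin\min\{\frac\pi2,\max(|\alpha|,|\beta|)\}$;*

*(b) $\alpha\beta<0$, $|\alpha|,|\beta|\le1.1$, and $|\alpha+\beta|\le|\beta|/50$.*

*Then, for $|h|\le10^{-3}\min\{\sin|\beta|,\ \pi-|\alpha|-|\beta|\}$,*
$$d_p(\theta,\theta'+h)\ge|\alpha|+|\beta|+\tfrac34\operatorname{sgn}(\beta)h+\tfrac18|h|.$$

*Proof.* By symmetry, take $\alpha>0$ and the plus sign in (2). Let a shortest path have heading $\phi(s)$ and length $L=|\alpha|+|\beta|+E$. Then $E\le|h|$ and $L<\pi$. Hence the real-valued heading runs from $\theta$ to $\theta'+h$.

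(a) The change in heading gives $E\ge h$, which settles $h\ge0$. For $h<0$, the heading stays in $[\theta-|h|,\theta']$. On this interval, $|\sin(\phi-\gamma)|\le M:=\frac43\sin\beta+|h|$. Considering the component of $p$ normal to $\gamma$, and using $|\dot\phi|\le1$, we get
$$\int_\theta^{\theta'}|\sin(\phi-\gamma)|\,d\phi\le\int_0^L|\sin(\phi(s)-\gamma)|\,ds\le\int_\theta^{\theta'+h}|\sin(\phi-\gamma)|\,d\phi+M(E-h).$$
Thus $E-h\ge|h|(\sin\beta-|h|)/M\ge|h|/2$, which suffices.

(b) The heading lies between
$$\phi_-(s)=\max(\theta-s,\ \theta'+h-L+s)\quad\text{and}\quad\phi_+(s)=\min(\theta+s,\ \theta'+h+L-s).$$
The peak of $\phi_+$ is $\hat\gamma=\gamma+(E+h)/2$. The midpoint of $\phi_-$ and $\phi_+$ is at least $\min(\theta,\theta'+h)$.

Let $\psi=\gamma+B$, where $|h|\le B\le\frac\pi2-\max(\alpha,|\beta|)-|h|$. Then $\phi_+\le\psi$, and the midpoint is at least $\psi-\frac\pi2$. Therefore $|\cos(\psi-\phi)|\le\cos(\psi-\phi_+)$. Integrating and comparing with the component of $p$ along $\psi$ gives
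$$0\le2\int_\gamma^{\hat\gamma}\cos(\psi-\phi)\,d\phi-\int_{\theta'}^{\theta'+h}\cos(\psi-\phi)\,d\phi.$$
For $h=B=0$ this forces $E=0$. Hence $|E|\le|h|$ in general, and Taylor's formula gives
$$E\ge-h+h\,\frac{\cos(B+|\beta|)}{\cos B}-\frac{3h^2}{2\cos B}.$$
The last term has modulus at most $0.002|h|$, since $\cos B\ge\sin|\beta|$. If $h>0$, take the smallest $B$, for which the ratio of cosines exceeds $0.4$. If $h<0$, take the largest $B$, for which it is below $0.05$. ∎

We now magnify the headings by a factor $1/\delta$. Fix a base path, and write a heading near one of its end headings $\bar\theta$ as $\bar\theta\pm\delta x$. The sign is the direction in which the base path turns at that end. Put $\lambda=3/4$. The *reduced cost* of a path from $x$ to $x'$ is
$$\frac{\text{length}-\text{base length}}{\delta}+\lambda(x-x').$$

A branch is described by a *pair* $(T,g)$: it takes $x$ to $T(x)$ at reduced cost $g(x)$. We identify the pair with the map $(x,v)\mapsto(T(x),v+g(x))$. Pairs of consecutive legs compose when the turning directions agree at the common waypoint. In these coordinates, Lemma 2 reads
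$$\text{reduced cost from }x\text{ to }x'\ \ge\ g(x)+\tfrac18|x'-T(x)|.\tag4$$

By (3), $T'(0)=|\sin\alpha/\sin\beta|$. For type $C|C$ we have $g=(1-\lambda)(T-\mathrm{id})$. For type $CC$ with equal arcs, $g'(0)=0$.

A short leg acts nontrivially on headings nearly parallel to it, and almost trivially on other headings.

**Lemma 3.** *Fix $\hat\alpha>0$ and $\hat\beta\ne0$ with $\kappa:=\hat\alpha-\hat\beta\neq0$. Consider the path with arcs $\pm\delta(\hat\alpha,\hat\beta)$ starting at heading $\bar\theta$, and let $\delta\to0$.*

*(i) Its pair converges to*
$$T=x+2\Big(\sqrt{\hat\beta^2+\kappa x}-\hat\beta\Big),\quad g=(1-\lambda)(T-x)\qquad\text{if }\hat\beta>0,$$
$$T=-x+2\Big(\sqrt{\hat\beta^2+\kappa x}+\hat\beta\Big),\quad g=\lambda(x-T)\qquad\text{if }\hat\beta<0.$$

*(ii) Suppose $\sin(\theta-\bar\theta)$ is bounded away from zero. For either turning direction, a $C|C$ path from heading $\theta$ has the same displacement. Its arcs have order $\sqrt\delta$, their ratio tends to 1, and its pair converges to $(\mathrm{id},0)$.*

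*The convergence is uniform on a complex neighborhood of $x=0$, and locally uniform in the parameters.*

*Proof.* (i) Take $\bar\theta=0$ and the plus sign, and measure angles in units of $\delta$. Divide the real and imaginary parts of (2) by $\delta$ and $\delta^2$. The resulting equations are analytic at $\delta=0$. There they say that $2\gamma-\theta-\theta'$ and $\theta^2+\theta'^2-2\gamma^2$ are constant. Their Jacobian in $(\gamma,\theta')$ is $4\hat\beta\neq0$. The solution has $\alpha-\beta=\kappa$ and $\beta^2=\hat\beta^2+\kappa x$, which gives the formulas.

(ii) Write $p=h^2u$ with $|u|=1$. Then $h\asymp\sqrt\delta$ and $u\to\pm e^{\mathrm i\bar\theta}$. Equation (2) becomes
$$\sin\alpha-\sin\beta-\mathrm i(2-\cos\alpha-\cos\beta)=\pm h^2ue^{-\mathrm i(\theta+\alpha)}.$$
Put $(\alpha,\beta)=h(\alpha_*,\beta_*)$, and divide the real and imaginary parts by $h$ and $h^2$. At $h=0$, with the appropriate gear, we obtain $\alpha_*=\beta_*$ and $\alpha_*^2=|\operatorname{Im}(ue^{-\mathrm i\theta})|$. Both roots are nondegenerate. Thus $\alpha$ and $\beta$ are analytic in $\theta$ and are $O(h)$ on a fixed complex neighborhood. The claim follows. ∎

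Fix $j\ge1$. The *jet* of a pair is the vector in $\mathbb R^{2j}$ of its derivatives of orders $1,\dots,j$ at 0.

**Lemma 4.** *For every $\eta>0$, there is a composition $\Gamma(u)$ of $2j+4$ limit pairs from Lemma 3(i), exactly two of type $CC$, that depends analytically on $u\in\mathbb R^{2j}$ near a point $u^*$ and has these properties:*

- *The map $u\mapsto\operatorname{jet}\Gamma(u)$ is a local diffeomorphism at $u^*$.*
- *The pair $\Sigma:=\Gamma(u^*)$ has $T'(0)=1$ and $g'(0)=0$.*
- *Every factor has $|T'(0)-1|<\eta$ and $|g'(0)|<\eta$.*

*Proof.* The choice $\hat\beta=q$, $\hat\alpha=q+zq^2$ gives the $C|C$ map
$$M_{q,z}(x)=x+2q(\sqrt{1+zx}-1).$$
Consider the first $j$ Taylor coefficients of $M_{q_j,j}\circ\dots\circ M_{q_1,1}$. Their Jacobian at $q=0$ is $\big(2\binom{1/2}{l}z^l\big)_{l,z=1}^j$, which is invertible by Vandermonde's formula. It remains invertible at small positive $q_1,\dots,q_j$. Append a fixed map $M_{q_0,-1}$ that restores the derivative 1 at these values.

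Let $M$ and $\tilde M$ be two such compositions with independent parameters, which together form $u$. Let $J_1,J_2$ be $CC$ maps with derivatives $R$ and $1/R$ at 0, where $R=1+\eta/2$. Define $\Gamma$ by applying $J_1,M,J_2,\tilde M$ in this order. Adding the reduced costs gives
$$T=\tilde M\circ J_2\circ M\circ J_1,\qquad g=\lambda\,\mathrm{id}-J_1+(\mathrm{id}-J_2)\circ M\circ J_1+(1-\lambda)T.$$
At the chosen parameters, $T'(0)=1$ and $g'(0)=0$. Since $(\mathrm{id}-J_2)'(0)\ne0$, the jet of $(T,g)$ smoothly determines the first $j$ derivatives of $M$, and then those of $\tilde M$. This proves the first property. The last holds when the $q$'s are small. ∎

## V. Worst-Case Gap of Every Scheme

The main result is the following.

**Theorem 1.** *For every $\varepsilon>0$, there are constants $k_\varepsilon$ and $C_\varepsilon$ such that, for $k\ge k_\varepsilon$ and $n\ge C_\varepsilon\log k$, every $k$-scheme has an instance with $n$ waypoints and*
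$$Opt-LB_{\mathcal F}\ \ge\ n\rho\,k^{-1-\varepsilon}.$$

We first build a chain of waypoints that offers two routes. Using $O(\log k)$ such chains, we then produce a value function with order $k$ sharp teeth. Finally, we show that no $k$-dimensional space can follow these teeth for all their spacings.

Put $N=4j+11$ and $\eta=1/(40N)$, and take $\Sigma$ from Lemma 4. Implied constants in Lemmas 5 and 6 may depend on $j$.

**Lemma 5.** *Let $\delta$ be sufficiently small. Let $\Phi$ be a pair whose derivatives of orders $0,\dots,j$ at 0 are within $\delta$ of those of $\Sigma$. There is a chain of $2N$ waypoints, with entry and exit fields of view $|x|\le\delta$, whose least reduced cost $K$ satisfies*
$$K(x,x')\ge\min_{b=0,1}\big[g_b(x)+\tfrac1{32}|x'-T_b(x)|\big],\tag5$$
$$K(x,x')\le\min_{b=0,1}\big[g_b(x)+2|x'-T_b(x)|\big]\qquad(|x|\le\delta/2).\tag6$$
*Here $(T_0,g_0)$ and $(T_1,g_1)$ agree through order $j$ at 0 with $\Sigma$ and $\Phi$, respectively. Their derivatives of order $j+1$ are $O(1)$ on $|x|\le\delta$.*

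*Proof.* **Step 1: two routes of equal length.** For $0<a<\pi/3$, put
$$A=A(a)=2a+2\arg(2-e^{-\mathrm ia}),\qquad A'(a)=2+2\,\frac{2\cos a-1}{5-4\cos a}>2.$$
As $a$ increases to $\pi/3$, $A$ increases to $\pi$. Consider the following triples.

| | Route 0 | Route 1 |
|---|---|---|
| Leg 1 | $(0,\ A-a,\ A)$ | $(0,\ a,\ 0)$ |
| Leg 2 | $(A,\ \frac{A+\pi}2,\ \pi)$ | $(0,\ \frac{A-\pi}2,\ A-\pi)$ |
| Leg 3 | $(\pi,\ \pi+a,\ \pi)$ | $(A-\pi,\ A-\pi-a,\ -\pi)$ |

In each row, the displacements agree up to the sign in (2). This is immediate for leg 2. For legs 1 and 3 it follows from
$$1+e^{\mathrm iA}-2e^{\mathrm i(A-a)}=2-2e^{\mathrm ia},$$
which is equivalent to $e^{\mathrm i(A-2a)}=(2-e^{-\mathrm ia})/(2-e^{\mathrm ia})$.

Both routes have length $\pi+2a$. They have the same headings and turning directions at entry and exit. Each keeps its turning direction across every waypoint. As $a\to\pi/3$, the linear parts of all six pairs tend to $(\mathrm{id},0)$. For $a$ close to $\pi/3$, all six paths satisfy Lemma 2 with strict inequalities.

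**Step 2: matching the pairs.** Insert two groups of $2j+4$ short legs after leg 1. In group $b$, route $b$ follows the paths that define $\Gamma(u_b)$, while the other route follows the paths of Lemma 3(ii). This is possible because $\sin A\neq0$. The turning directions are restored, since each group has two $CC$ legs. There are now $N$ legs.

Define the original legs 2 and 3 by requiring route 0 to have arcs $(X/2,X/2)$ and $(y,-y)$, with $(X,y)$ near $(\pi-A,a)$. Route 1 follows the branches that continue its entries in the table.

Starting at heading 0 gives a base path for route $b$, with length $L_b$ and final heading $\theta_b$ near $\pi$. (We add $2\pi$ to the heading of route 1.) Let $\operatorname{jet}_b$ be the jet of the composed pair along this path. Define the continuous map
$$\Psi_\delta(u_0,u_1,X,y)=(\operatorname{jet}_0,\ \operatorname{jet}_1,\ \theta_1-\theta_0,\ L_1-L_0+\theta_1-\theta_0).$$

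The inserted legs change headings and lengths by $O(\sqrt\delta)$. By Lemma 3, $\Psi_\delta$ converges locally uniformly to a smooth map $\Psi_0$. In this limit, route $b$ has the pair $\Gamma(u_b)$ composed with the linear parts of its three original legs.

Fix $a$ sufficiently close to $\pi/3$. At $(X,y)=(\pi-A,a)$, Lemma 4 then provides $u_0,u_1$ near $u^*$ for which both limit jets equal $\operatorname{jet}\Sigma$. Their Jacobian in $(u_0,u_1)$ is invertible.

The last two components of $\Psi_0$ depend only on $(X,y)$. To first order, route 1 leaves leg 2 at heading $-X$. Its branch on leg 3 takes $\theta_0+A(y)$ to $\theta_0=A+X$, with derivative $\tau=\sin a/\sin(A-a)$ at $y=a$. Thus, to first order, the two components are
$$\tau\big(2\pi-A-2X-A(y)\big)\qquad\text{and}\qquad 2\pi+2a-2A-2X-2y.$$
They vanish at $(\pi-A,a)$, and their Jacobian determinant is $\tau(4-2A'(a))\ne0$.

Hence $\Psi_0$ is a diffeomorphism on a small closed ball. By Brouwer degree, the image of this ball under $\Psi_\delta$ contains a fixed neighborhood of $(\operatorname{jet}\Sigma,\operatorname{jet}\Sigma,0,0)$ for all small $\delta$.

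Use route 0 to define the exit coordinate and the base length. The constant terms of $\Phi$ prescribe values of size $O(\delta^2)$ for the last two components. We can therefore match $\Sigma$ and $\Phi$ through order $j$. Uniform analyticity bounds the derivatives of order $j+1$.

**Step 3: fields of view.** At each intermediate position, we allow only headings within $\delta^2$ of one of the two base headings. To impose this, place two waypoints there. Their fields of view are the complements of the two open gaps between the allowed intervals.

An allowed heading satisfies both constraints. Conversely, a rotation on the spot from the first field of view to the second cannot stay inside one gap, so it passes through an allowed heading. The two waypoints thus give exactly the desired optimal lengths. The chain has $2+2(N-1)=2N$ waypoints.

**Step 4: paths that switch routes.** Suppose a leg starts on route $b$ and ends on route $b'$. Define its excess as its length, plus the accumulated base length of route $b$ before the leg, minus that of route $b'$ after it. By Lemma 2 and the Lipschitz property, a leg that does not switch has excess at least $-O(\delta^2)$.

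A switch can occur only on an inserted leg or on leg 2. At the center of the ball and in the limit $\delta\to0$, the angular distance shows that it costs at least $A$ or $\pi$, respectively. The accumulated lengths are $(A,2a)$ before leg 2 and $(\pi,\pi+2a-A)$ after it. In either case, the excess is at least $\min(2a,2A-2a)=2a$.

For a small ball and small $\delta$, every switch therefore has excess at least 1. A switching path has reduced cost at least $1/\delta-O(\delta)$, so it satisfies (5).

**Step 5: paths that stay on one route.** With the choices above, every leg satisfies (4) on the allowed headings, because the deviations are $O(\delta^2)$ and all arcs have length at least a constant times $\delta$. Every leg also has $|T'-1|\le\eta$ and $|g'|\le\eta$ for $|x|\le10\delta$.

Let $x_l$ be the coordinate after leg $l$, and let $e_l$ be its distance from the branch image of $x_{l-1}$. Let $(S_l,H_l)$ be the composed pair of the legs after leg $l$. Then $|S_l'|\le2$ and $|H_l'|\le2N\eta<1/16$. By (4), leg $l$ has reduced cost at least
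$$H_{l-1}(x_{l-1})-H_l(x_l)+e_l/16.$$
Also, $|x_N-S_0(x_0)|\le2\sum e_l$. Summing proves (5).

For (6), follow the branches and rotate on the spot at the exit. The path stays in the allowed intervals when $|x|\le\delta/2$. ∎

**Lemma 6.** *Let $r=O(\log(1/\delta))$ and $0<2^rt\le4\delta^2$, with $\delta$ sufficiently small. Put*
$$Z_t=\{(l+\tfrac14)t:\ l\in\mathbb Z,\ -2^{r-1}\le l<2^{r-1}\},\qquad c_0=1/128.$$
*There is a chain of at most $2Nr$ waypoints, from a pinned heading to the field of view $I=[-\delta^2,\delta^2]$, whose optimal length is*
$$V(\delta x)=\mathrm{const}+\delta\big(\lambda x+v(x)\big).$$
*The function $v$ satisfies*
$$c_0\operatorname{dist}(x,Z_t)-\delta^j\ \le\ v(x)\ \le\ 2\operatorname{dist}(x,Z_t)+\delta^j.\tag7$$

*Proof.* We have $\Sigma(x,v)=(x,v)+O(x^2)$. Hence, for $|l|\le r$, the iterate $\Sigma^l$ is analytic on a disc $|x|\le c/r$ and equals $(x,v)+O(rx^2)$ there.

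Let $\tau_s(x,v)=(x+s,v)$. For $1\le i\le r$ and $b\in\{0,1\}$, define
$$\Phi_{i,b}=\Sigma^{-(r-i)}\circ\tau_{b2^{i-1}t}\circ\Sigma^{r-i+1}.$$
Then $\Phi_{i,0}=\Sigma$. By Cauchy's estimates, the derivatives of $\Phi_{i,1}-\Sigma$ through order $j+1$ are $O(r^{j+1}\delta^2)\le\delta$ on $|x|\le\delta$.

Apply Lemma 5 to each $\Phi_{i,1}$. Replacing its two pairs by $\Phi_{i,0}$ and $\Phi_{i,1}$ changes (5) and (6) by $O(\delta^{j+1})$. Join the $r$ chains, rotating and reflecting them so that their coordinates agree and the final heading is $\delta x$.

Choose $(x_0,v_0)=\Sigma^{-r}(\min Z_t,0)$ and pin the first heading at $x_0$. Given the coordinates $x_1,\dots,x_r$ at the ends of the chains, let $v_i$ be $v_0$ plus the least accumulated reduced cost. Put
$$(y_i,w_i)=\Sigma^{r-i}(x_i,v_i).$$
In these coordinates, $\Phi_{i,b}$ is the translation of $y$ by $b2^{i-1}t$.

Let $b_i$ attain the minimum in (5). Let $e_i$ be the distance from $x_i$ to the coordinate prescribed by $\Phi_{i,b_i}$. The derivative of $\Sigma^{r-i}$ is $\mathrm{Id}+O(r\delta)$ on $|x|\le2\delta$, so
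$$|y_i-y_{i-1}-b_i2^{i-1}t|\le2e_i,\qquad w_i-w_{i-1}\ge e_i/64-O(\delta^{j+1}).$$
The numbers $y_0+\sum b_i2^{i-1}t$ are exactly the points of $Z_t$. Summing proves the left side of (7).

Choosing any bits and all $e_i=0$ keeps $x_i=O(\delta^2)$. Thus (6) gives $v\le O(r\delta^{j+1})\le\delta^j$ on $Z_t$. Since $v$ is 2-Lipschitz, the right side follows. ∎

*Proof of Theorem 1.* Fix $j>2+4/\varepsilon$ and put $\delta=k^{-\varepsilon/4}$. Let $m=2^{r-2}$ be the least power of two exceeding $C_1(k+2)$, where the absolute constant $C_1$ is chosen below. For each integer $\nu\in[m,2m)$, apply Lemma 6 with $t=\delta^2/\nu$. Note that $\delta^j=o(t)$.

Form a block by following this chain with its mirror image in reverse order. The marked waypoint has the same field of view $I$ for all $\nu$, and $W(\theta)=V(-\theta)$.

Suppose that for every $\nu$, some $f\in\mathcal F(I)$ has $D(f)<c_0\delta t/8$. Write
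$$\varphi_\nu(x)=f(\delta x)/\delta-\lambda x+\mathrm{const}.$$
All these functions lie in one space $U$ of dimension at most $k+2$.

The sets $Z_t$ and $-Z_t$ are at distance $t/2$, so (7) gives $v(x)+v(-x)\ge c_0t/2-2\delta^j$. For large $k$, the assumption on $D(f)$ therefore implies
$$\inf\big[v(x)-\varphi_\nu(x)\big]+\inf\big[v(-x)+\varphi_\nu(x)\big]\ge c_0t/4+2\delta^j.$$
Choose the constant in $\varphi_\nu$ to make the two infima equal. By (7),
$$c_0t/8-2\operatorname{dist}(x,-Z_t)\ \le\ \varphi_\nu(x)\ \le\ 2\operatorname{dist}(x,Z_t)-c_0t/8.\tag8$$

Work in $L^2(\Omega)$, where $\Omega=[-\delta^2/2,\delta^2/2]$ carries normalized measure. On $\Omega$, the distance to $Z_t$ equals the distance to $t(\mathbb Z+\frac14)$. Hence (8) gives $|\varphi_\nu|\le t$ there.

Fix a smooth, odd, nonzero, 1-periodic function $\psi$ that is supported within $c_0/32$ of $\mathbb Z\pm\frac14$ and is nonpositive near $\frac14$. Put $\psi_\nu(x)=\psi(\nu x/\delta^2)$. By (8),
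$$\langle\varphi_\nu,\psi_\nu\rangle\ge c_1t,\qquad c_1=\frac{c_0}{16}\int_0^1|\psi|.$$
If $P$ is the orthogonal projection onto $U$, it follows that $\|P\psi_\nu\|\ge c_1$.

Let $B$ be the sum of the moduli of the Fourier coefficients of $\psi$. The constant coefficient vanishes. For each fixed $l\ne0$, the functions $e^{2\pi\mathrm il\nu x/\delta^2}$ are orthonormal as $\nu$ varies. Therefore $\|\sum a_\nu\psi_\nu\|\le B(\sum a_\nu^2)^{1/2}$. By duality, $\sum_\nu\langle e,\psi_\nu\rangle^2\le B^2$ for every unit vector $e$. Summing over an orthonormal basis of $U$ gives
$$mc_1^2\le\sum_\nu\|P\psi_\nu\|^2\le B^2(k+2).$$
This is a contradiction if $C_1=B^2/c_1^2$.

Thus some block has $D(f)\ge c_0\delta t/8\ge c\,k^{-1-3\varepsilon/4}$ for all $f\in\mathcal F(I)$. It has at most $4Nr\le C_\varepsilon\log k$ waypoints. Lemma 1 completes the proof for large $k$. ∎

**Corollary 1.** *For no $\varepsilon>0$ does a bound of the form $G(n,k)\le\rho\,2^{o(n)}k^{-1-\varepsilon}$ hold for all $n$ and $k$.*

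*Proof.* Apply Theorem 1 with $\varepsilon/2$ and $n=\lceil C_{\varepsilon/2}\log k\rceil$. ∎

Theorem 1 also holds if each space may depend on the $R$ preceding and $R$ following waypoints, for fixed $R$ and with constants depending on $R$. Place the marked waypoint at the origin and repeat it $R$ times on each side. Its neighborhood is then the same for every $\nu$. The functions $V$ and $W$ are unchanged because they are 1-Lipschitz.

## VI. Attainable Guarantees

### A. Sectors

**Theorem 2.** *Partition the fields of view into sectors in any way, and let $\Delta_i$ be the largest sector width at waypoint $i$. The path found by $Approx$ has length at most $Cost_{lb}+\rho\sum_{i=2}^{n-1}\Delta_i$.*

*For each $n\ge3$ and $0<w\le\pi/2$, there is an instance with coincident waypoints and fields of view of width $w$ on which $Opt$ equals this bound for every partition.*

*Proof.* Replacing each intermediate departure heading by the corresponding arrival heading costs at most $\Delta_i$. This is one of the choices over which $Approx$ minimizes.

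For the example, take $I_i=[iw,(i+1)w]$. Consecutive headings differ by an amount in $[0,\pi]$, so $Opt=(n-2)w$. The relaxation can rotate monotonically and skip the widest sector at each intermediate waypoint. ∎

In particular, $G(n,k)\le2\pi n\rho/k$, which matches Theorem 1 up to a factor $O(k^\varepsilon)$.

### B. A fixed number of waypoints

**Theorem 3.** *There are absolute constants $c,C_0>0$ such that, for $n\ge3$ and $k\ge2$,*
$$c\,n\rho\,k^{-3/2}\le G(n,k)\le C_0^{\,n}\rho\,k^{-3/2}.$$

*Proof.* For the lower bound, take three coincident waypoints with fields of view $\{t\}$, $I=[0,1]$ and $\{t+\pi\}$, where $t\in I$. Then $V=|\theta-t|$ and $W=\pi-V$. Hence $D(f)=\sup(V-f)-\inf(V-f)$.

Every $h\in\mathcal K$ is an affine function plus $\frac12\int|\theta-t|\,dh'(t)$. Apply Fact 2 to the span of $\mathcal F(I)$ and the affine functions. It shows that, for some $t$, $D(f)\ge c'k^{-3/2}$ for all $f\in\mathcal F(I)$. Now use Lemma 1.

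For the upper bound, let $V_i(\theta)$ be the optimal length up to waypoint $i$ with arrival heading $\theta$. The Appendix shows that $V_i'$ has total variation $2^{O(n)}$. Rescale the spaces of Fact 2 to each arc. They contain functions $f_i$ within $\zeta=2^{O(n)}k^{-3/2}$ of $V_i$.

Since $V_{i+1}(\theta')\le V_i(\theta)+d_i(\theta,\theta')$, each term of (1) before the last is at least $-2\zeta$. The last is at least $Opt-\zeta$. ∎

### C. Well-separated waypoints

**Theorem 4.** *Suppose consecutive waypoints are at least $9\rho$ apart. Continuous piecewise linear multipliers on $k\ge2$ equally spaced nodes then have gap $O(n\rho/k^2)$.*

*Proof.* By Fact 1, each leg has a shortest path containing a unit segment. Change its initial heading by a small $h$. If the path starts with an arc, adjust the angle of that arc and translate the other pieces preceding the segment. Otherwise, perturb the start of the segment directly.

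Replace the unit segment by the cubic graph joining the resulting configurations. Its curvature is $O(h)$. The total length changes by a term linear in $h$ plus $O(h^2)$, with an absolute constant. Thus, for an absolute $C_2$, the function $d_i-C_2\theta^2$ has a local upper supporting line at every $\theta$, and so is concave in $\theta$. The same holds for $\theta'$.

Let $f_i$ interpolate the optimal cost-to-arrive for paths whose headings are all nodes. On each rectangle between nodes, the bracket in (1) is at least its smallest corner value minus $O(k^{-2})$. The corner values are nonnegative, and on the last leg they are at least $Opt$. ∎

## VII. Conclusions

Among relaxations with $k$ multipliers per waypoint chosen from the fields of view, the $n\rho/k$ guarantee of [1] is optimal up to a factor $k^{o(1)}$. The exponent improves to exactly $3/2$ for fixed $n$, and to at least $2$ for well-separated waypoints.

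These results concern a prescribed visiting order and the strength of relaxations. They do not bound the running time of arbitrary algorithms. It remains open whether the factor $k^{o(1)}$ can be removed, and whether Theorem 1 holds when all fields of view have a fixed width.

## Appendix

**Lemma 7.** *Let $V(\theta)$, $0\le\theta\le2\pi$, be the optimal length through $n$ ordered waypoints with final heading $\theta$, subject to the fields of view at the earlier waypoints. Then $V'$ has total variation $2^{O(n)}$, uniformly over all instances.*

*Proof.* Fix $\mu\in[-1,1]$. Call $[a,b]$ a *well* if $V-\mu\theta$ is smaller at some interior point than at both endpoints. We first show that any finite family of wells with disjoint interiors has size $2^{O(n)}$.

Encode a path by $L=5(n-1)$ steps. Step $l$ is an arc from heading $\phi_{l-1}$ to $\phi_l$, followed by a segment of length $s_l$. Either piece may vanish. Take $\phi_l\in[0,2\pi]$ and $0\le s_l\le\max V$.

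The *type* of the path records its gears, its turning directions and the bounded multiples of $2\pi$ needed to express its arc lengths. It also records which component of each field of view in $[0,2\pi]$ is used. There are $2^{O(n)}$ types.

For a fixed type, $z=(\phi,s)$ ranges over a polytope $Q$ defined by $O(n)$ inequalities. Each bounds one variable or a difference of two headings. The length $\ell(z)$ is affine. The sum $P(z)$ of the squared position errors at the waypoints is a polynomial of degree at most four in $\cos\phi_l$, $\sin\phi_l$ and $s_l$. If $P(z)=0$, then $\ell(z)\ge V(\phi_L)$.

Assign to each well the type of an optimal path to one of its lowest points. For the wells of one type, consider
$$E(z)=\ell(z)-\mu\phi_L+\Lambda P(z)+\langle\xi,z\rangle.$$
Take $\Lambda$ large and then $\xi$ small. By compactness, for each of these wells the minimum of $E$ on $Q\cap\{a\le\phi_L\le b\}$ has $a<\phi_L<b$. Each well thus supplies a distinct point of $Q$ that is critical for $E$ on the affine hull of a face. By Sard's theorem, we may choose $\xi$ so that all such critical points are nondegenerate.

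On a face, some variables are fixed and some headings are identified up to constants. The critical point equations, together with $\cos^2+\sin^2=1$, therefore form a square system of $O(n)$ polynomial equations of degree at most four. Bézout's theorem allows $2^{O(n)}$ nonsingular solutions. Each corresponds to at most $2^{O(n)}$ points of $Q$, and there are $2^{O(n)}$ faces. This proves the bound on wells.

Finally, take any partition of $[0,2\pi]$, and let $q_l\in[-1,1]$ be the successive difference quotients of $V$. Each change of $q_l-\mu$ from negative to positive gives a well, and these wells have disjoint interiors. Hence
$$\sum_l|q_{l+1}-q_l|=\int_{-1}^1\#\{\text{sign changes of }q_l-\mu\}\,d\mu\le2^{O(n)}.$$
The bound is independent of the partition, which proves the lemma. ∎
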